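# A Near-Linear-Time Approximation Scheme for the Knapsack Problem with Nested Class Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the nested-class knapsack problem, the items are grouped into classes, any two of which are disjoint or nested, and the weight selected in each class is bounded. Two levels of classes give Vanderbeck's bounded multiple-class binary knapsack problem. A chain of classes gives the problem of sequencing weighted jobs with deadlines on one machine. This paper presents a deterministic fully polynomial approximation scheme that is near-linear in the number of items, whatever the depth of the nesting. For $m$ items and $n\le m$ inclusion-minimal classes, with the classes given as a tree, it uses $\tilde O(m/\varepsilon^{4/3}+n/\varepsilon^{2})$ arithmetic operations. It respects every bound exactly, and it applies both to maximizing the selected profit and to minimizing the rejected profit. For job sequencing, the operation count is $\tilde O(\min\{m/\varepsilon^{4/3},\,m^{3/2}/\varepsilon\})$. To our knowledge, the best earlier bounds for arbitrarily many deadlines were those of Sahni (1976) and of Gens and Levner (1981), which are quadratic in $m$.

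**Keywords:** Knapsack problem, laminar family, approximation scheme, weighted number of tardy jobs.

## 1 Introduction

The 0-1 knapsack problem asks for a most profitable set of items within one capacity. The bounded multiple-class binary knapsack problem (BMCBKP) of Vanderbeck (2002) also splits the items into classes and limits the total multiplicity taken from each class. Weights within a class are proportional to multiplicities, so each of these limits is in effect a bound on weight. The model studied here keeps this feature and lets the classes be subdivided to any depth.

There are $m$ items, with weights $w_k\ge0$ and profits $p_k\ge0$. The *classes* are distinct nonempty sets of items, one of which contains all the items. Any two classes are disjoint or nested. They are given by their inclusion tree, and each class $C$ has a bound $b_C\ge 0$. The nested-class knapsack problem is

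$$
\text{[NCKP]}\qquad \max\Big\{\sum_{k\in S}p_k\ :\ S\subseteq\{1,\dots,m\},\ \sum_{k\in S\cap C}w_k\le b_C\ \text{ for every class } C\Big\}. \tag{1}
$$

Its *minimization form* has the same feasible sets and minimizes the rejected profit $\sum_{k\notin S}p_k$. The two forms have the same optimal solutions, but a relative error guarantee for one does not carry over to the other. We write $n$ for the number of inclusion-minimal classes.

BMCBKP is the case where the proper classes partition the items. At the other extreme, $n=1$ and the classes form a chain. This is job sequencing with deadlines. Indeed, number the jobs by non-decreasing deadline and take processing times as weights. A set of jobs can be completed on time if and only if, for every $l$, its members among the first $l$ jobs have total weight at most the $l$-th deadline. The minimization form is then the problem $1\,\|\sum w_jU_j$ of minimizing the weighted number of tardy jobs.

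We show that, for $0<\varepsilon\le1$, both forms of NCKP can be solved with relative error $\varepsilon$ in time

$$
\tilde O\Big(\frac{m\,\mu}{\varepsilon}+\frac{n-1}{\varepsilon^2}\Big),\qquad\text{where }\ \mu=\min\{m^{1/2},\varepsilon^{-1/3}\}. \tag{2}
$$

Time is counted in arithmetic operations, comparisons and roundings, and $\tilde O$ hides factors polynomial in $\log(2m/\varepsilon)$. The bound does not depend on the magnitude of the data or on the depth of the nesting.

Section 3 gives an algorithm for chains and bounds its error, which is the main step. Section 4 bounds its running time. Section 5 extends it to arbitrary nested classes and proves (2).

## 2 Motivations

Vanderbeck (2002) extended the greedy bound of Dantzig (1957) to BMCBKP and computed it in linear time. He argued from this that algorithms for the 0-1 knapsack problem can absorb class bounds at little extra cost. His proportionality assumption matters here. Without it, a single class already gives a two-dimensional knapsack problem, which has no fully polynomial approximation scheme unless P = NP (Magazine and Chern, 1984). We ask how far his thesis reaches for the integer problem. Do bounds measured in the same weights remain cheap when arbitrarily many are nested?

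For one capacity, schemes that are near-linear in $m$ go back to Ibarra and Kim (1975) and Lawler (1979). Chen, Lian, Mao and Zhang (2024) and Mao (2024) reached time $\tilde O(m+\varepsilon^{-2})$. Chen, Lian, Mao and Zhang (2026) show how faster convolution algorithms transfer to knapsack approximation.

A chain of capacities has proved harder. The problem has a pseudo-polynomial algorithm (Lawler and Moore, 1969) and is on Karp's (1972) list of NP-complete problems. Sahni (1976) approximated the maximization form in time $O(m^2/\varepsilon)$. Gens and Levner (1981) approximated the minimization form in time $O(m^2\log m+m^2/\varepsilon)$. For maximization with $T$ distinct deadlines, Gao, Birge and Gupta (2021) obtained

$$
\tilde O\big(\min\{m+T^{3.25}/\varepsilon^{2.25},\ m+T^2/\varepsilon^3,\ mT/\varepsilon^2,\ m^2/\varepsilon\}\big).
$$

This can be better than (2) for small $T$, but it is quadratic in $m$ when $T$ is proportional to $m$.

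The obstacle is the accumulation of rounding errors. A dynamic program that rounds $m$ times in succession needs precision $\varepsilon/m$ at each step. For one capacity, this is avoided by merging lists of partial solutions along a balanced tree, as in Chan (2018). The same method gives time $\tilde O(m/\varepsilon^2)$ for classes of bounded depth, so near-linear time is not new for BMCBKP itself. In a long chain, however, a group of items must be described by its profit, its weight, and the largest load after which it still fits. The last two quantities cannot be rounded freely.

We merge lists while ignoring the third quantity, and we round the profit of a partial solution relative to its distance from the best one known at the same position. The merged solution may then fail to fit. When it does fail, an exchange argument shows that either this distance is small, so that fine rounding is already in force, or one can switch to the best partial solution without loss.

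This argument is the new ingredient. The others are borrowed: profit scaling, balanced merging, Chan's (2018) rounding of profits to multiples of a few well-chosen units, and the heavy paths of Sleator and Tarjan (1983). The result is theoretical, and we have not tried to reduce the constants or the logarithmic factors.

## 3 Labelling Algorithm for a Chain

Throughout, let

$$
K=\lfloor\log_2m\rfloor+1,\qquad \eta=\frac1{\lceil 2208K^2/\varepsilon\rceil},\qquad \gamma=138K\eta\le\frac{\varepsilon}{16K},\qquad U=\frac{7m^3}{\varepsilon}.
$$

**Chains.** A *chain* has positions $1,\dots,N$, with $N\le m$, and capacities $0=c_0\le c_1\le\dots\le c_N$. Each position offers a menu of options. An option has a weight $w\ge0$ and an integer *score* $s\ge0$, and every menu contains an option of weight zero. Let $U_l$ be the sum of the largest scores in the first $l$ menus. We assume $U_N\le U$.

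A sign $\sigma$ specifies whether scores are maximized ($\sigma=+1$) or minimized ($\sigma=-1$). In both cases the *value* $v=\sigma s$ is maximized.

A *selection* $R$ on an interval $(i,j]$ takes one option at each position of the interval. Its totals are $w(R)$, $s(R)$ and $v(R)$. Its parts up to and after position $l$ are $R_{\le l}$ and $R_{>l}$. The largest load that can precede $R$ is

$$
\lambda(R)=\min_{i<l\le j}\big(c_l-w(R_{\le l})\big).
$$

A selection on $(0,j]$ is *feasible* if $\lambda(R)\ge0$.

A *label* at position $i$ is a pair $x=(w(x),s(x))$, with $w(x)\le c_i$, such that some feasible selection on $(0,i]$ has weight at most $w(x)$ and value at least $v(x)=\sigma s(x)$. That selection *realizes* $x$. A selection $R$ on $(i,j]$ *fits after* $x$ if $w(x)\le\lambda(R)$.

A *block of height $h$* is an interval $(i,i+2^h]\subseteq(0,N]$ with $i$ divisible by $2^h$. Thus $h\le K-1$.

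**Thinning.** Consider a list of objects, each with a weight and an integer key in $[0,U]$. Divide the non-negative integers into consecutive cells $[a,\lfloor(1+\eta)a\rfloor]$, starting at $a=0$. To *thin* the list with precision $\eta$ is to keep a lightest object in each cell. This leaves $\tilde O(1/\eta)$ objects. Each original object is represented by one that is no heavier and whose key differs by at most $\eta$ times the original key.

**The procedure.** For each position $i$ we compute a set $X_i$ of labels and a reference score $\rho_i$. The *deficit* of a label $x$ at $i$ is

$$
d(x)=\sigma\rho_i-v(x).
$$

A *transition list* for a block $(i,j]$ consists of pairs $(x',M)$, where $x'\in X_i$ and $M$ is a selection on the block. For every $x\in X_i$ and every selection $R$ on the block, the list must contain a pair with

$$
w(x')+w(M)\le w(x)+w(R), \tag{3}
$$
$$
|s(x')+s(M)-s(x)-s(R)|\le\eta\,\big(d(x)+s(R)\big), \tag{4}
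$$
$$
s(M)\le 2s(R)+d(x)/4. \tag{5}
$$

These conditions do not involve the capacities. Section 4 constructs such lists.

**Step 0:** Let $i=0$, $\rho_0=0$, $a_0=(0,0)$ and $X_0=\{a_0\}$.

**Step 1:** For each block of the form $(i,j]$, compute a transition list. Every pair $(x',M)$ in which $M$ fits after $x'$ yields a *candidate* $(w(x')+w(M),\,s(x')+s(M))$ of that block. Drop the other pairs.

**Step 2:** Increase $i$ by one. If $\sigma=+1$, let $\rho_i$ be the largest score of a candidate whose block ends at or before $i$. If $\sigma=-1$, let $\rho_i$ be the smallest score of a candidate whose block contains $i$.

**Step 3:** Thin the candidates whose block ends at $i$, with precision $\eta$ and with the deficit as key. Add the *anchor* $a_i=(c_i,\rho_i)$, and call the resulting set $X_i$. If $i<N$, go to Step 1.

**Proposition 1** *The procedure is well defined, and $\rho_0\le\rho_1\le\dots\le\rho_N$. The candidates ending at $i$ and the members of $X_i$ are labels at $i$, with non-negative deficit and score at most $U_i$.*

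**Proof:** We use induction on $i$. Apply (3) to the block $(i-1,i]$, the anchor $a_{i-1}$ and an option of weight zero. The resulting pair has weight at most $c_{i-1}\le c_i$. So some candidate ends at $i$, and $\rho_i$ exists.

A candidate is realized by appending $M$ to a selection that realizes $x'$. If its block ends at $j$, its score is at most $U_j$. This also gives $\rho_i\le U_i$. The deficits are non-negative by Step 2.

To realize the anchor, take a selection realizing the candidate that defines $\rho_i$. If $\sigma=+1$, extend it to position $i$ with options of weight zero. If $\sigma=-1$, truncate it at position $i$. Either operation preserves feasibility and does not decrease the value.

Monotonicity of $\rho$ is immediate for $\sigma=+1$. For $\sigma=-1$, consider a candidate whose block contains $i$. Either that block also contains $i-1$, or the candidate extends a member of $X_{i-1}$. In both cases its score is at least $\rho_{i-1}$. ∎

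Let $x\in X_i$ and let $R$ be a selection on $(i,j]$. A label $z$ at $j$ *follows $(x,R)$ with loss $e$* if

$$
w(z)\le w(x)+w(R)\qquad\text{and}\qquad v(z)\ge v(x)+v(R)-e.
$$

The next proposition charges the loss to the score of $R$ and to the growth of the reference score. Both add up along the chain. As a result, the error grows with the height of a block and not with its length.

**Proposition 2** *Let $x\in X_i$, and let $R$ be a selection on $(i,j]$ that fits after $x$. Put $d=d(x)$ and $L=s(R)+\rho_j-\rho_i$. For $0\le h\le K-1$, put $\beta_h=132(h+1)\eta$.*

*(a) If $(i,j]$ is a block of height $h$, some $z\in X_j$ follows $(x,R)$ with loss $3\eta d+\beta_hL$.*

*(b) If $(i,j]$ is a union of $k\le K$ consecutive blocks of height at most $h$, some $z\in X_j$ follows $(x,R)$ with loss $\beta_hL+6k\eta(d+L)$. This loss is at most $\gamma(d+L)$.*

**Proof:** If a label $y$ at position $l\in(i,j]$ follows $(x,R_{\le l})$ with loss $e$, then

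$$
d(y)\le d+\sigma(\rho_l-\rho_i)-\sigma s(R_{\le l})+e\le d+L+e. \tag{6}
$$

We first show that (a) for all heights up to $h$ implies (b) for $h$. The last claim in (b) holds because $\beta_h+6k\eta\le\gamma$. Apply (a) to the blocks in turn. The current label is never heavier than $x$ together with the part of $R$ already covered, so the next part of $R$ fits after it.

Suppose that the loss after $r<k$ blocks is at most $\beta_h(L_1+\dots+L_r)+6r\eta(d+L)$, where $L_1,\dots,L_k$ are the contributions of the blocks to $L$. This is at most $d+L$. By (6), the current deficit is at most $2(d+L)$. The next block therefore adds at most $6\eta(d+L)+\beta_hL_{r+1}$ to the loss, which proves (b).

We now prove (a) by induction on $h$. Let $(x',M)$ be a pair in the transition list that satisfies (3)–(5). Since $R$ fits after $x$,

$$
w(x')+w(M)\le w(x)+w(R)\le c_j. \tag{7}
$$

*Case 1: $M$ fits after $x'$.* By (7), this is always so when $h=0$. By (3) and (4), the resulting candidate follows $(x,R)$ with loss $\eta(d+L)$. Its deficit is at most $2(d+L)$ by (6), so thinning costs at most $2\eta(d+L)$ more. The total is at most $3\eta d+\beta_hL$.

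*Case 2: $M$ does not fit, and $d\le10L$.* Apply (b) to the two halves of the block. The loss is at most

$$
\beta_{h-1}L+12\eta(d+L)\le(\beta_{h-1}+132\eta)L=\beta_hL.
$$

*Case 3: $M$ does not fit, and $d>10L$.* Let $l$ be the **last** position of the block at which $w(x')+w(M_{\le l})>c_l$. By (7), $i<l<j$. The anchor $a_l$ has weight $c_l<w(x')+w(M_{\le l})$, and no capacity after $l$ is violated by the pair. Hence $M_{>l}$ fits after $a_l$, and

$$
w(a_l)+w(M_{>l})\le w(x)+w(R).
$$

The interval $(l,j]$ is a union of at most $h$ blocks of height less than $h$. Apply (b) to $a_l$ and $M_{>l}$. Since $d(a_l)=0$ and $\gamma\le1$, we obtain $z\in X_j$ with $w(z)\le w(x)+w(R)$ and

$$
\begin{aligned}
v(z)&\ge\sigma\rho_l+v(M_{>l})-\big(s(M_{>l})+\rho_j-\rho_l\big)\\
&\ge\sigma\rho_i-2s(M)-(\rho_j-\rho_i)\\
&\ge v(x)+d/2-4L.
\end{aligned}
$$

The last line uses $\sigma\rho_i=v(x)+d$ and (5). Since $d>10L$, we get $v(z)\ge v(x)+L\ge v(x)+v(R)$. So $z$ follows $(x,R)$ with no loss. ∎

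Every interval $(0,j]$ is a union of at most $K$ blocks. Taking $x=a_0$ in (b) shows that, for every feasible selection $R$ on $(0,j]$, some $z\in X_j$ satisfies

$$
w(z)\le w(R),\qquad v(z)\ge v(R)-\gamma\big(s(R)+\rho_j\big). \tag{8}
$$

## 4 Computing the Transition Lists

Call a position *simple* if its menu has two options, one of which has score zero. Individual items give simple positions. For blocks of such positions, we treat small scores by Dantzig's greedy rule and round the others by the device of Chan (2018).

**Proposition 3** *For a block of $q$ simple positions, a transition list and the numbers $w(M),s(M),\lambda(M)$ of its pairs can be computed in time $\tilde O(q^{3/2}/\eta)$.*

**Proof:** The proof uses only $\eta\le1/8$ and $|X_i|=\tilde O(1/\eta)$. Where both options have score zero, we always take the lighter one. Elsewhere, *switching* position $k$ away from its option of score zero adds a score $\alpha_k>0$ and a weight $\omega_k$, which may be negative. A selection is described by its switched positions.

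*Reduction to an additive error.* For each $D\in\{1,2,4,\dots\}$ with $D\le4U$ and each $t\in\{0,\dots,16\}$, put

$$
X'=\{x\in X_i:\lfloor16\,d(x)/D\rfloor=t\},\qquad \delta=\eta D/2.
$$

For each nonempty $X'$ we build a list with the following property. For every $x\in X'$ and every $R$ with $s(R)\le D$, it contains a pair $(x',M)$ with $x'\in X'$ that satisfies (3) and has total score within $\delta$ of $s(x)+s(R)$.

The union of these lists is a transition list. Indeed, given $x$ and $R$, take the least $D\ge d(x)+s(R)$. Scores in $X'$ differ by at most $D/16$, so $s(M)\le s(R)+\delta+D/16$. If $d(x)+s(R)>0$, then $D\le2(d(x)+s(R))$, which gives (4) and (5). Otherwise $D=1$, and (4) and (5) follow from the integrality of the scores.

Fix $D$ and $X'$, and never switch a position with $\alpha_k>D$. Let

$$
r=\lceil\sqrt q\,\rceil,\qquad g=\lfloor2r\ln q\rfloor+1,\qquad \tau=\frac{\delta}{g+r+1}.
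$$

Then $D/\tau=\tilde O(\sqrt q/\eta)$.

*Small scores.* Sort the positions with $\alpha_k<\tau$ by non-decreasing $\omega_k/\alpha_k$. Among fractional choices of these positions with a prescribed total score, a lightest one is a convex combination of two consecutive prefixes of this order. So every subset of these positions can be replaced by a prefix that is no heavier and whose score differs by at most $\tau$. We start with all combinations of a label of $X'$ and such a prefix. There are $\tilde O(q/\eta)$ of them.

*Grouping the other scores.* Call $f\in[1/\tau,2/\tau]$ *good* for position $k$ if $f\alpha_k$ is within $1/(2r)$ of an integer. When $\alpha_k\ge\tau$, the product $f\alpha_k$ ranges over an interval of length at least one. In each unit interval, the points within $1/(2r)$ of an integer have measure $1/r$. So at least a fraction $1/(2r)$ of the values $f$ are good for $k$.

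By averaging, some $f$ is good for at least a fraction $1/(2r)$ of the remaining positions. Form a group from these positions, remove them, and repeat. Since $q(1-1/(2r))^g<1$, at most $g$ groups arise.

The good values for one position form $O(D/\tau)$ closed intervals. A segment tree on their sorted endpoints maintains a most covered point under deletions of intervals. All groups are therefore found in time $\tilde O(qD/\tau)$.

*Processing a group.* Let $f$ be the number chosen for the group, and let $s_0$ be the least score in $X'$. Give each current pair of total score $s$ the index $\lfloor f(s-s_0)\rfloor$, and keep a lightest pair for each index. Then run the usual knapsack recursion over the positions of the group. Switching $k$ raises the index by an integer nearest to $f\alpha_k$, and a lightest pair is kept for each index. True scores are stored along with the indices.

Take any pair present before the group, together with any subset of the group. The recursion ends with a pair that has the same index as this combination and is no heavier. If the group has $q'$ positions, their true scores differ by at most $(1+q'/r)/f\le(1+q'/r)\tau$. The total error over the small scores and all groups is thus at most $(1+g+q/r)\tau\le\delta$.

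The pairs used in this argument always have score at most $s_0+D/16+D+\delta\le s_0+2D$. Their indices are therefore at most $4D/\tau+r$, and larger indices can be discarded. The table has $\tilde O(\sqrt q/\eta)$ entries and is updated $O(q)$ times. Finally, backtracking recovers $M$ and $\lambda(M)$ in time $O(q)$ per entry. ∎

For the other blocks we use balanced merging. A *summary* of an interval is a list of $\tilde O(1/\eta)$ selections that contains, for every selection $R$ on the interval, some $M$ with

$$
w(M)\le w(R),\qquad |s(M)-s(R)|\le\eta\,s(R).
$$

Pairing every label of $X_i$ with every member of a summary gives a transition list, in which (3)–(5) hold with $x'=x$. This takes time $\tilde O(1/\eta^2)$.

Call a block *short* if it has at most $\eta^{-2/3}$ positions, all of them simple, and *long* otherwise. Summaries are built as follows, with $\eta'=\eta/(8K)$.

- For a short block, apply Proposition 3 with precision $\eta'$ to a single dummy label of weight, score and deficit zero.
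- For a long block of one position, take its menu.
- For any other long block, concatenate the members of the summaries of its two halves in all ways. Each result is stored by two pointers, and $\lambda(MM')=\min\{\lambda(M),\lambda(M')-w(M)\}$.

In each case, thin the resulting list by score with precision $\eta'$. An interval $(j,N]$ is a union of at most $2K$ blocks, so its summary is obtained by at most $2K$ further merges. Any part of a selection undergoes at most $4K$ approximations, each by a factor in $[1-\eta',1+\eta']$. The accumulated relative error is at most $\eta$, as required.

We use Proposition 3 for the transition lists of short blocks, and summaries for those of long blocks. The short blocks of length $q$ cost $\tilde O(N\sqrt q/\eta)=\tilde O(N\mu/\varepsilon)$ in total. Each long block costs $\tilde O(1/\eta^2)$, provided that menus have $\tilde O(1/\eta)$ options.

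At most $2N\eta^{2/3}$ blocks have more than $\eta^{-2/3}$ positions, so these cost $\tilde O(N/\varepsilon^{4/3})$. They exist only if $m>\eta^{-2/3}$, in which case $\mu=\varepsilon^{-1/3}$. Each non-simple position lies in at most $K$ blocks. Steps 2 and 3 take time near-linear in the number of candidates if the best score of each block is stored. Adding up these costs gives the following.

**Proposition 4** *Suppose that all but $N'$ positions of a chain are simple, and that all menus have $\tilde O(1/\varepsilon)$ options. Then the procedure of Section 3 runs in time $\tilde O(N\mu/\varepsilon+N'/\varepsilon^2)$. Afterwards, a summary of any interval $(j,N]$ can be computed in time $\tilde O(1/\varepsilon^2)$.*

A selection realizing a given label is recovered in time $\tilde O(N)$ by following pointers, as in the proof of Proposition 1. When an anchor truncates a candidate, only the retained positions are unfolded.

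## 5 From Chains to Nested Classes

A subclass will enter a larger chain as one position, whose menu approximates its trade-off between weight and score. For this we need an error relative to the score of each selection, whereas (8) also involves the reference score.

**Proposition 5** *After the procedure of Section 3, one can compute in time $\tilde O(1/\varepsilon^2)$ a set $F$ of $\tilde O(1/\varepsilon)$ labels at $N$, with scores at most $U_N$, that has the following property. For every feasible selection $R$ on $(0,N]$, some $z\in F$ satisfies*

$$
w(z)\le w(R),\qquad v(z)\ge v(R)-4\gamma\,s(R). \tag{9}
$$

*Moreover, the anchor $a_N$ satisfies the second inequality for every feasible $R$.*

**Proof:** Let $\sigma=-1$, and take $F=X_N$. The label $z$ in (8) has $s(z)\ge\rho_N$. Hence

$$
\rho_N\le s(z)\le\frac{1+\gamma}{1-\gamma}\,s(R)\le(1+4\gamma)\,s(R),
$$

which proves both claims.

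Let $\sigma=+1$. Now $s(z)\le\rho_N$ in (8), so $\rho_N\ge\frac{1-\gamma}{1+\gamma}s(R)$. This proves the claim on the anchor.

To construct $F$, let $P$ run through $1,2,4,\dots$ up to the first power of two exceeding $U$. For each $P$, find by binary search the last $j\in\{0,\dots,N\}$ with $\rho_j<P$. If $j=N$, collect $X_N$. If $j<N$, collect:

- the anchor $a_{j+1}$, extended with options of weight zero;
- every combination of a label of $X_j$ with a member of a summary of $(j,N]$ whose total weight is at most $c_{j+1}$.

These are labels at $N$, because the capacities are non-decreasing. Thin the whole collection by score with precision $\eta$, and call the result $F$.

Given $R$, take the least $P>s(R)$. Then $\rho_j\le P-1\le2s(R)$. If $j<N$ and $w(R)\ge c_{j+1}$, the anchor $a_{j+1}$ is no heavier than $R$ and has score at least $P$.

Otherwise, apply (8) to $R_{\le j}$ and, if $j<N$, the summary to $R_{>j}$. The combination has weight at most $w(R)$, so it has been collected. Its score is at least $(1-3\gamma-\eta)s(R)$. In either case, the score after thinning is at least $(1-3\gamma-2\eta)s(R)\ge(1-4\gamma)s(R)$. ∎

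**Theorem 1** *Consider an instance of NCKP with $m$ items and $n$ minimal classes, given by its inclusion tree, and let $0<\varepsilon\le1$. In the time (2), a deterministic algorithm finds a feasible set whose profit is at least $1-\varepsilon$ times the maximum. In the same time, it finds a feasible set whose rejected profit is at most $1+\varepsilon$ times the minimum.*

**Proof:** Replace each $b_C$ by the least bound of a class containing $C$. This does not change the feasible sets. Let $S^*$ be an optimal solution, and let OPT be its objective value in the form under consideration.

*Scaling.* For maximization, let $\sigma=+1$. Set to zero the profit of every item that is infeasible on its own, and let $\pi$ be the largest remaining profit. Then $\pi\le\mathrm{OPT}$.

For minimization, let $\sigma=-1$. Let $\pi$ be the least number in $\{0,p_1,\dots,p_m\}$ such that the items of profit greater than $\pi$ form a feasible set. Binary search finds it in time $\tilde O(m)$. If $\pi>0$, every feasible set rejects an item of profit at least $\pi$, so $\pi\le\mathrm{OPT}\le m\pi$.

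In both forms the case $\pi=0$ is trivial. Otherwise put $u=\varepsilon\pi/(2m)$ and

$$
s_k=\lfloor p_k/u\rfloor\quad\text{if }\sigma=+1,\qquad s_k=\lceil\min\{p_k,3m\pi\}/u\rceil\quad\text{if }\sigma=-1.
$$

Then $\sum_ks_k\le U$. Item $k$ has two options: taking it, with weight $w_k$, and rejecting it, with weight zero. The score $s_k$ goes to the first option if $\sigma=+1$ and to the second if $\sigma=-1$. The other option has score zero. This defines the score $s(S)$ of a solution, and its score within each class.

*Decomposition into chains.* In the tree of classes, let each non-minimal class choose a child with the most items as its *heavy* child. Its other children are *light*. The edges to heavy children split the tree into $n$ paths. A light child has at most half the items of its parent, so a descent from the root meets at most $K$ paths.

Process the paths from the bottom up. A path $C_1\subset\dots\subset C_t$ defines a chain as follows. For $r=1,\dots,t$, append one simple position for each item of $C_r$ that lies in no child of $C_r$, and one position for each light child of $C_r$. Give these positions the capacity $b_{C_r}$. The menu of a light child is the set $F$ that Proposition 5 produced for the path having this child at its top.

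The assumptions of Section 3 hold by induction. The capacities are non-decreasing, and there are at most $m$ positions. Each $F$ contains a label of weight zero, by (9) applied to a selection of weight zero. Its scores are at most the sum of the $s_k$ over its class.

Run the procedure on each chain. For the path through the root, return the anchor $a_N$ and do not compute $F$. Realize this anchor by a feasible selection, and recursively realize the labels chosen for the light children. Realization never increases a weight or decreases a value. The resulting set $S$ therefore respects every class bound and has value at least $v(a_N)$.

*Error.* Give a path level 1 if none of its classes has a light child. Otherwise its level is one more than the largest level of the paths of these children. All levels are at most $K$.

Consider a non-root path of level $k$ with top class $C$, and let $s^*_C$ be the score of $S^*$ within $C$. We claim that its set $F$ contains a label that is no heavier than $S^*\cap C$ and has score

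$$
\text{at least }(1-4\gamma)^k s^*_C\ \text{ if }\sigma=+1,\qquad\text{at most }(1+4\gamma)^k s^*_C\ \text{ if }\sigma=-1.
$$

Indeed, follow $S^*$ at the item positions, and use the labels given by the induction hypothesis at the other positions. This is a feasible selection, and (9) proves the claim. At the root, the same argument bounds the score of $a_N$, by the last part of Proposition 5.

Since $4\gamma K\le\varepsilon/4$, we obtain $s(S)\ge(1-\varepsilon/3)s(S^*)$ if $\sigma=+1$, and $s(S)\le(1+\varepsilon/3)s(S^*)$ if $\sigma=-1$. Also $mu\le\varepsilon\,\mathrm{OPT}/2$.

For maximization, the profit of $S$ is therefore at least

$$
u\,s(S)\ge(1-\varepsilon/3)(\mathrm{OPT}-mu)\ge(1-\varepsilon)\,\mathrm{OPT}.
$$

For minimization,

$$
u\,s(S)\le(1+\varepsilon/3)(\mathrm{OPT}+mu)\le(1+\varepsilon)\,\mathrm{OPT}<3m\pi.
$$

So $S$ rejects no item whose profit was truncated at $3m\pi$, and its rejected profit is at most $u\,s(S)$.

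*Time.* Together, the chains have $m$ item positions and $n-1$ other positions. A set $F$ is computed $n-1$ times. Propositions 4 and 5 give (2). ∎

Job sequencing is the case $n=1$, after the jobs have been sorted by deadline. The second term of (2) then vanishes.

**Corollary 1** *For $m$ jobs on one machine, all available at time zero, the maximum total profit of on-time jobs and the minimum weighted number of tardy jobs can each be approximated with relative error $\varepsilon$, together with a corresponding schedule, in deterministic time*

$$
\tilde O\big(\min\{m/\varepsilon^{4/3},\ m^{3/2}/\varepsilon\}\big).
$$

Up to logarithmic factors, this improves on the bound $m^2/\varepsilon$ by a factor of $m$ for fixed $\varepsilon$, and by a factor of at least $\sqrt m$ for every $\varepsilon$. We do not claim that the dependence on $\varepsilon$ is optimal.
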